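# On the Few Model Classes Where Value Functions Suffice for Statistical Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based policy evaluation is as statistically efficient as model-based evaluation in two classical settings: tabular models and unconstrained linear-Gaussian systems. We prove that these are essentially the only ones. Take any smooth family of dynamics and any smooth family of rewards observed in Gaussian noise. Suppose an algorithm attains the model-based asymptotic variance on this class, and keeps a root-$n$ rate when the model is perturbed without changing its value function. Then, from every state where the reward model generalizes beyond a lookup table, the value of the next state must be exactly Gaussian. For linear rewards we obtain a necessary and sufficient condition, under which a form of LSTD is already efficient. A second theorem treats known rewards on finite state spaces. We also compute the efficiency bound for regular value-based estimators on any smooth class, and control it by a count of parameters.

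## 1 Introduction

A policy can be evaluated by fitting a model and computing its value function, or by fitting the value function directly. The direct route avoids planning and relies only on a class $\mathbb V$ of candidate value functions. We ask when it is also free of statistical cost.

**Five case studies and a missing criterion.** Cheikhi and Russo (2024) compare least-squares temporal difference learning (LSTD; Bradtke and Barto, 1996) with model-based estimation on five classes of Markov reward processes (MRPs). The two agree on tabular models and on general linear systems. LSTD falls far behind on decoupled MRPs, diagonal linear systems and linear-quadratic problems. They attribute this to *information loss*: a larger class of models induces the same $\mathbb V$.

Information loss alone cannot separate the two groups. Any kernel $P'$, paired with the reward $V-\gamma P'V$, satisfies the Bellman equation for $V$. So almost every class loses information, including the linear-Gaussian class on which LSTD is efficient. Nor can examples, however many, tell us whether the two favorable cases belong to a large family. We therefore look for *all* classes without a gap.

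**Definition 1.1 (Efficiency).** An estimator $\hat V_n$ is *efficient* on a model class $\mathbb M$ if, for every $M\in\mathbb M$ and state $s$, the error $\sqrt n(\hat V_n(s)-V_M(s))$ converges in law to a centered Gaussian whose variance is the Cramér–Rao bound of $\mathbb M$.

An algorithm could ignore $\mathbb V$ and hard-code maximum likelihood for $\mathbb M$. To count as value-based, it should still work when the model is wrong but the value function is unchanged. We require only a weak, local form of this.

**Definition 1.2 (Soundness).** Let $(P,r)\in\mathbb M$ have value function $V$, and let $k(s,s')$ be bounded with $\int k(s,s')P(s,ds')=0$. For small $|t|$, the MRPs
$$P_t=(1+tk)P,\qquad r_t=V-\gamma P_tV \tag{1}$$
all have value function $V$. An estimator is *sound* on $\mathbb M$ if, for every such curve and every state $s$, there are $t_0,L>0$ such that for all large $n$,
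$$\sup_{|t|\le t_0}\ \Pr\nolimits_t\big(|\hat V_n(s)-V(s)|>L/\sqrt n\big)\le 1/2 .$$
The class $\mathbb M$ is *value-efficient* if some estimator is both efficient and sound on it.

Adding the curve (1) to $\mathbb M$ does not change $\mathbb V$. Hence any algorithm with a locally uniform root-$n$ guarantee under the assumption $V\in\mathbb V$ is sound. The estimator may otherwise be arbitrary, and may be designed with full knowledge of $\mathbb M$.

**Value-efficient classes are rigid.** Our main results, Theorems 4.4 and 4.6, can be summarized as follows.

> *Value-based estimation can match model-based estimation only where the reward model is a lookup table or the next value is Gaussian. With linear rewards, the class must be assembled from table entries and unconstrained linear-Gaussian regressions.*

We do not assume that the value class is linear or that transitions are Gaussian. Both are conclusions. The table lists some consequences, with linear systems taken in dimension $d\ge2$.

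| Model class | Value-efficient | Result |
|---|:-:|---|
| All MRPs on a finite set | ✓ | Theorem 4.6 |
| General linear dynamics, Gaussian noise; linear rewards | ✓ | Theorem 4.6 |
| Linear dynamics with fewer than $d^2$ parameters; linear rewards | ✗ | Theorem 4.6 |
| General linear dynamics, *non-Gaussian* noise; linear rewards | ✗ | Theorem 4.4 |
| Linear-Gaussian dynamics; quadratic rewards | ✗ | Theorem 4.4 |
| *Any* family of positive kernels on a finite set; *any* reward family other than a lookup table | ✗ | Corollary 4.5 |

Section 5 shows that a similar rigidity holds when rewards are known and noiseless. Section 6 measures the gap in the remaining classes.

## 2 Related work

LSTD is the plug-in estimator of a linear model (Boyan, 1999; Parr et al., 2008), and Khamaru et al. (2021) study instance-optimality in the tabular case. Tu and Recht (2019) prove a gap between LSTD and model-based estimation for linear-quadratic problems, and Cheikhi and Russo (2024) add further examples. These results concern particular algorithms or particular classes. Ours range over both.

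Other definitions of model-free learning lead to different questions. Sun et al. (2019) restrict what the learner observes. Foster et al. (2022) and Jia et al. (2024) prove worst-case lower bounds for offline learning under value realizability. When model-free means low memory, recent work has closed the worst-case tabular gap (Jin et al., 2024; Zurek and Chen, 2026; arXiv:2612.20059). None of these works classifies the model classes without a gap.

Our starting point is classical efficiency theory (van der Vaart, 1998). Chamberlain (1987) found the efficiency bound for conditional moment restrictions. Ueno et al. (2011) developed this view for temporal difference learning, and Kallus and Uehara (2020) derived efficiency bounds for off-policy evaluation. Propositions 4.1 and 6.1 apply that theory at a single model. The main new step is to solve the resulting condition over a whole class.

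Two older ideas reappear in that step. The invariant-subspace conditions resemble Kruskal's (1968) criterion for the optimality of ordinary least squares. The emergence of the Gaussian law recalls its characterizations by Gauss (see Teicher, 1961) and by a constant variance function (Morris, 1982).

## 3 Problem formulation

The state space $\mathcal S$ is Polish and $\gamma\in(0,1)$. An MRP $(P,r)$ has value function $V=\sum_{t\ge0}\gamma^tP^tr$. We observe $n$ independent copies of $(S,R,S')$, where
$$S\sim\mu,\qquad S'\sim P(S,\cdot),\qquad R=r(S)+\eta .$$
Here $\mu$ is a fixed law with full support, and $\eta\sim N(0,\sigma^2)$ is independent noise with $\sigma>0$.

Fix a continuous $w\ge1$ with all moments finite under $\mu$. A function of $s$, or of $(s,s')$, is *tame* if it is continuous and bounded by a constant times a power of $w(s)$, or of $w(s)w(s')$.

**Definition 3.1 (Smooth class).** A smooth class is a family $\{(P_\alpha,r_\theta)\}$, with $\alpha$ and $\theta$ ranging independently over open subsets of $\mathbb R^p$ and $\mathbb R^d$, $d\ge1$. It satisfies the following conditions, with all bounds uniform on compact sets of parameters.

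1. $P_\alpha(s,ds')=\ell_\alpha(s,s')\lambda(s,ds')$ with $\ell_\alpha>0$, for a fixed $\sigma$-finite kernel $\lambda$. The map $s\mapsto P_\alpha(s,\cdot)$ is weakly continuous, and $\sup_tP_\alpha^tw^j\le C_jw^j$ for every $j$.
2. $\ell_\alpha$ and $r_\theta$ are continuously differentiable in their parameters. The functions $r_\theta$, $\psi=\nabla_\theta r_\theta$ and $h=\nabla_\alpha\log\ell_\alpha$ are tame. For every compact $K$ and every $j$, the integral $\int\sup_{\alpha\in K}\ell_\alpha(s,s')\,w(s')^j\lambda(s,ds')$ is bounded by a tame function.
3. The coordinates of $\psi$ are linearly independent in $L^2$, and so are those of $h$.

With $w=1$, this covers every $C^1$ family on a finite set that has fixed supports and no redundant parameters. With $w(x)=1+|x|$, it covers stable linear systems with Gaussian or logistic noise and polynomial rewards.

Fix a model $m=(\alpha,\theta)$ with value function $V$. Write
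$$\varepsilon=V(S')-PV(S),\qquad \delta=R+\gamma V(S')-V(S)=\eta+\gamma\varepsilon ,$$
so that $\delta$ is the temporal difference. The score in direction $v=(u,u')\in\mathbb R^p\times\mathbb R^d$ is
$$\xi_v=u^\top h(S,S')+u'^\top\psi(S)\,\eta/\sigma^2 .$$
We use four linear spaces:

- $\mathcal R$, the span of the coordinates of $\psi$;
- $\mathcal T_P$, the span of the coordinates of $h$;
- $\mathcal T=\{\xi_v\}=\mathcal T_P\oplus\mathcal R\eta$, the space of all scores;
- $\mathcal D=\{a(S)\delta\in L^2\}$, the space of weighted temporal differences.

The orthogonal projection onto $\mathcal D$ is $Q\xi=\delta\,\mathbb E[\xi\delta\mid S]/\mathbb E[\delta^2\mid S]$. Appendix A.1 proves the following facts.

**Lemma 3.2.** (a) $V_m$ is tame and pointwise continuous in $m$. Its derivative in direction $v$ is $\dot V_v=(I-\gamma P)^{-1}g_v$, where
$$g_v(s)=\mathbb E[\xi_v\delta\mid s]=u'^\top\psi(s)+\gamma\,\mathbb E[u^\top h\,\varepsilon\mid s].$$
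The difference quotients are bounded by a fixed tame function.

(b) For $k$ as in Definition 1.2 and small $|t|$, the MRP
$$P_t=\big(1+t(k-P_{\alpha+tu}k)\big)P_{\alpha+tu},\qquad r_t=V_{m+tv}-\gamma P_tV_{m+tv} \tag{2}$$
has value function $V_{m+tv}$. This curve is differentiable in quadratic mean at $t=0$, with score $\xi_v+\nu_k$, where
$$\nu_k=k-\gamma\,\mathbb E[k\varepsilon\mid S]\,\eta/\sigma^2 .$$

Setting $v=0$ in (2) gives (1). Let $i_s$ be the element of $\mathcal T$ with $\mathbb E[i_s\xi_v]=\dot V_v(s)$ for all $v$. It is the model-based efficient influence function, and the Cramér–Rao bound for $V(s)$ is $\mathbb E[i_s^2]$.

## 4 Model classes with unknown rewards

### 4.1 A sound and efficient estimator uses only temporal differences

Since $\mathbb E[\nu_k\delta\mid S]=0$, every $\nu_k$ is orthogonal to $\mathcal D$. Conversely, suppose $b(S,S')+a(S)\eta\in\mathcal T$ is orthogonal to every $\nu_k$. Then $\mathbb E[(b-\gamma a\varepsilon)k]=0$ for all $k$. As $b-\gamma a\varepsilon$ has conditional mean zero, this gives $b=\gamma a\varepsilon$. Thus
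$$\text{an element of }\mathcal T\text{ lies in }\mathcal D\iff\text{it is orthogonal to every }\nu_k. \tag{3}$$

An efficient estimator behaves like an average of $i_s$. If $i_s$ is correlated with some $\nu_k$, the estimator is biased along the curve (1). Appendix A.2 turns this into a proof of the next result, without assuming that the estimator is regular.

**Proposition 4.1.** If $\mathbb M$ is value-efficient, then for almost every $m$ we have $i_s\in\mathcal D$ for all $s$.

**Lemma 4.2.** If $\mathbb M$ is value-efficient, then at *every* model:

- **(A)** $f(S)\,\varepsilon\in\mathcal T_P$ for all $f\in\mathcal R$;
- **(B)** $\mathbb E[b\,\varepsilon\mid S=\cdot\,]\in\mathcal R$ for all $b\in\mathcal T_P$.

*Proof.* Take $m$ as in Proposition 4.1 and let $\mathcal I=\operatorname{span}\{i_s\}$. Its dimension is the rank of $v\mapsto\dot V_v$. By Lemma 3.2, this is the dimension of $\mathcal G=\{g_v\}$. Since $\mathcal G\supseteq\mathcal R$, we have $\dim\mathcal I\ge d$.

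Each element of $\mathcal I$ has the form $a\eta+\gamma a\varepsilon$ and lies in $\mathcal R\eta\oplus\mathcal T_P$. Hence $a\in\mathcal R$ and $a\varepsilon\in\mathcal T_P$. In particular $\mathcal I\subseteq\mathcal R\delta$, a space of dimension $d$. It follows that $\mathcal I=\mathcal R\delta$, which gives (A), and that $\mathcal G=\mathcal R$, which gives (B).

Conditions (A) and (B) say that certain Gram determinants vanish. These are continuous in $m$ by dominated convergence, so they vanish at every $m$. ∎

Conditional expectations of tame functions are continuous, and $\mu$ has full support. So the identities expressing (A) and (B) hold at every state $s$, and in (A) for $P(s,\cdot)$-almost every $s'$.

### 4.2 Generalization across states forces Gaussian values

**Definition 4.3 (Shared state).** A state $s$ is *shared* at $\theta$ if $\psi(s)\ne0$ and $\psi(s)$ is a linear combination of gradients $\psi(x)$ that are not multiples of $\psi(s)$.

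At a shared state, the reward can be inferred to first order from rewards at states with different features.

The other states form a lookup table. Indeed, suppose $s$ is not shared and $\psi(s)\neq0$. Then some parameter direction changes the reward only on the group of states whose gradients are proportional to $\psi(s)$. There are at most $d$ such groups, each with its own parameter. If $\psi(s)=0$, the reward at $s$ is known to first order.

**Theorem 4.4 (Rigidity).** Let $\mathbb M$ be a value-efficient smooth class. For every $M\in\mathbb M$ and every shared state $s$, the law of $V_M(S')$ given $S=s$ is Gaussian, possibly with variance zero.

*Proof.* Let $\kappa_j(x;m)$ be the $j$-th cumulant of $V_m(S')$ under $P_\alpha(x,\cdot)$. Fix a model $m_0$ at which $s$ is shared.

*Step 1: two states have the same variance throughout a neighborhood.* Applying (B) to the score given by (A) shows that $f\kappa_2\in\mathcal R$ for all $f\in\mathcal R$. So at each model there is a matrix $K$ with
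$$\kappa_2(x)\psi(x)=K\psi(x)\quad\text{for all }x. \tag{4}$$

The gradients span $\mathbb R^d$ and $s$ is shared. We can therefore pick a basis $\psi(s_1),\dots,\psi(s_d)$ containing no multiple of $\psi(s)$. Write $\psi(s)=\sum_ic_i\psi(s_i)$, numbered so that $c_1\ne0$. On a neighborhood $U$ of $m_0$, these gradients remain a basis, $c_1$ remains nonzero, and $\psi(s),\psi(s_1)$ remain linearly independent.

Apply $K$ to the expansion of $\psi(s)$ and compare the coefficients of $\psi(s_1)$. By (4),
$$\kappa_2(s;m)=\kappa_2(s_1;m)\quad\text{for all }m\in U. \tag{5}$$

*Step 2: the class contains directions that shift the cumulants.* Fix $m\in U$ and $f\in\mathcal R$. By (A), there is $u$ with $u^\top h=f\varepsilon$. By (4), there is $u'$ with $u'^\top\psi=-\gamma f\kappa_2$. For $v=(u,u')$ we get $g_v=0$, and so $\dot V_v=0$.

In this direction only the kernel contributes to the derivative of the moment $a_j=\mathbb E[V(S')^j\mid x]$. By dominated convergence,
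$$\dot a_j=f(x)(a_{j+1}-a_1a_j).$$
For the formal series $F(z)=\sum_ja_jz^j/j!$, this reads $\dot F=f(x)(F'-a_1F)$. Divide by $F$ and compare coefficients, using $\log F=\sum_{j\ge1}\kappa_jz^j/j!$. We obtain
$$\dot\kappa_j(x)=f(x)\,\kappa_{j+1}(x)\qquad(j\ge1). \tag{6}$$

*Step 3: the higher cumulants vanish.* At each $m\in U$, choose $f\in\mathcal R$ with $f(s)=1$ and $f(s_1)=0$. Differentiating (5) in the corresponding direction gives $\kappa_3(s;m)=0$. This holds throughout $U$, so it can be differentiated again. By (6) and induction, $\kappa_j(s;m)=0$ on $U$ for all $j\ge3$.

Thus $V(S')$ has the moments of a Gaussian law, and such a law is determined by its moments. ∎

In a linear-quadratic problem of dimension at least two, every $x\neq0$ is shared, because
$$xx^\top=\tfrac12(x+y)(x+y)^\top+\tfrac12(x-y)(x-y)^\top-yy^\top .$$
For a positive definite reward, the next value is nonconstant and bounded below, so it is not Gaussian. The class is therefore not value-efficient.

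More broadly, a bounded Gaussian variable is constant. With bounded rewards, the next value from any shared state must then be deterministic.

**Corollary 4.5.** Consider a smooth class on a finite state space with positive transition probabilities. If some state is shared at some model, the class is not value-efficient, whatever the family of dynamics.

*Proof.* Being shared is an open condition and requires $d\ge2$. So the state is also shared at a model whose reward is nonconstant. There $V(S')$ is bounded and nonconstant, and hence not Gaussian. ∎

The same obstruction arises in control. Take a smooth class of finite MDPs with positive transitions, and a model with unique optimal actions and nonconstant $V^*$. Near this model, $Q^*$ is the value function of the MRP that moves from $(s,a)$ to $(s',\pi^*(s'))$. The curves (1) are then MDPs with the same $Q^*$. Apply Theorem 4.4 to a small box of parameters. If any state-action pair is shared, no estimator of $Q^*$ is both sound and efficient.

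### 4.3 Linear rewards: a complete classification

Now let $r_\theta=\theta^\top\psi$ with $\theta\in\mathbb R^d$, and let $\alpha$ range over a connected set.

Call a function $c$ on $\{\psi\ne0\}$ a *multiplier* if $c\,\mathcal R\subseteq\mathcal R$. The sets whose indicators are multipliers form a Boolean algebra with at most $d$ atoms, which we call *blocks*. The space $\mathcal R$ is the direct sum of its restrictions to the blocks, and the *dimension* of a block is that of the restriction.

A block of dimension one is a table entry. In a larger block every state is shared, since the group of a non-shared state is a block by itself.

**Theorem 4.6 (Classification).** The class is value-efficient if and only if both of the following hold.

1. Its value class $\mathbb V$ is a linear space of dimension $d$. Let $\phi$ denote a basis.
2. At every $\alpha$, all the functions $\psi_i(s)\big(\phi_j(s')-P_\alpha\phi_j(s)\big)$ lie in $\mathcal T_P$.

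In that case $\phi-\gamma P_\alpha\phi=B_\alpha\psi$ for an invertible matrix $B_\alpha$. The matrix $\operatorname{Cov}(\phi(S')\mid s)$ takes a constant value $\Sigma_{\alpha,C}$ on each block $C$. From every state $s$ in a block of dimension at least two,
$$\phi(S')\sim N\big(\gamma^{-1}(\phi(s)-B_\alpha\psi(s)),\ \Sigma_{\alpha,C}\big). \tag{7}$$
Moreover, $\hat V=\hat\beta^\top\phi$ is sound and efficient, where
$$\hat\beta=\Big(\sum_{i=1}^n\psi(S_i)\big(\phi(S_i)-\gamma\phi(S_i')\big)^\top\Big)^{-1}\sum_{i=1}^n\psi(S_i)R_i . \tag{8}$$

With a single Gaussian block and invertible covariance, the functions in condition 2 span the scores of the entries of $B$ in the regression (7). The condition then says that all $d^2$ entries are free. When $\phi=\psi$, the estimator (8) is LSTD. So whenever the reward and value spaces coincide, a class is value-efficient only if LSTD itself is efficient on it.

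*Proof.* **Necessity.** Put $\phi_\alpha=(I-\gamma P_\alpha)^{-1}\psi$. By (B) and Lemma 3.2, every directional derivative of $\phi_\alpha$ has its coordinates in $\operatorname{span}\phi_\alpha$. The $L^2(\mu)$ projection onto this span therefore has derivative zero. By connectedness, the span does not depend on $\alpha$. This proves condition 1. Condition 2 is (A) with $V=\phi_j$.

**Structure.** Condition 1 gives $(I-\gamma P_\alpha)\mathbb V=\mathcal R$, which defines $B_\alpha$. Apply (B), with $V=\phi_l$, to the scores in condition 2. It shows that $c=\operatorname{Cov}(\phi_j(S'),\phi_l(S')\mid\cdot\,)$ is a multiplier.

As in (4), the values of $c$ are eigenvalues of a matrix, so there are finitely many. The indicator of each level set is then a polynomial in $c$, and hence a multiplier. So $c$ is constant on blocks. Finally, every linear combination of the coordinates of $\phi$ is a value function under $P_\alpha$, so Theorem 4.4 gives (7).

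**Sufficiency.** Let $V=\beta^\top\phi$. The matrix in (8), divided by $n$, converges to the invertible matrix $\Gamma=\mathbb E[\psi\psi^\top]B_\alpha^\top$. So $\hat V(s)$ has influence function
$$\phi(s)^\top\Gamma^{-1}\psi(S)\,\delta. \tag{9}$$
By condition 1, $\dot V_v=\dot\beta^\top\phi$ for some $\dot\beta$, and hence $g_v=\psi^\top B_\alpha^\top\dot\beta$. The inner product of (9) with $\xi_v$ is therefore
$$\phi(s)^\top\Gamma^{-1}\mathbb E[\psi g_v]=\dot V_v(s).$$
By condition 2, (9) lies in $\mathcal T$. So it equals $i_s$, and the estimator is efficient.

Along a curve (1), $\psi\delta$ still has mean zero. For small $|t|$, the limiting matrix stays close to $\Gamma$ and all second moments stay bounded. Chebyshev's inequality gives soundness. ∎

## 5 Model classes with known rewards

Reward noise played a part in Lemma 4.2, so one may wonder whether rigidity survives without it. Let $\mathcal S$ be finite, let $\{P_\alpha\}$ be a smooth family, and let the reward $r$ be known and noiseless. Soundness now refers only to those curves (1) that leave $r$ unchanged.

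Call a state *branching* if it has at least three possible successors. At a given $\alpha$, put branching states in the same group when their transition rows are identical.

**Theorem 5.1.** At least one of the following holds.

1. For almost every $r\in\mathbb R^{\mathcal S}$, the class $\{(P_\alpha,r)\}$ is not value-efficient.
2. For almost every $\alpha$, each group $G$ is either *frozen* or *free*. Frozen means that every score vanishes on $G$. Free means that $\mathcal T_P$ contains $\mathbf 1_G(s)(f(s')-Pf(s))$ for every function $f$.

In the second case the branching states form a lookup table of transitions. To first order, each distinct row is either known or can be changed arbitrarily on its support while all other rows stay fixed. Any other structure on a positive-measure set of parameters, such as a factorization of the rows, creates a gap for almost every reward.

States with two successors are exempt because the temporal difference there reveals the entire transition. The proof is in Appendix B.

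## 6 The size of the gap

We return to the setting of Section 3. The rigidity results concern exact efficiency and allow arbitrary estimators. To measure the gap, we use the usual class of regular estimators.

An estimator is *value-regular* at $m$ if, along each curve (2) with $t=1/\sqrt n$, the finite-dimensional laws of $\sqrt n(\hat V_n-V_{m+tv})$ converge to limits that do not depend on the curve. All these curves have their value functions in $\mathbb V$.

### 6.1 An exact efficiency bound

Let $q\ge d$ be the rank of $v\mapsto\dot V_v$. Choose $q$ states whose influence functions $i_s$ are linearly independent, and let $C_{\rm MB}$ be the Cramér–Rao covariance of their values.

If an estimator has limiting covariance $C$, its *mean efficiency* is $\operatorname{tr}(C^{-1}C_{\rm MB})/q$. This is the ratio of the model-based variance to the estimator's variance, averaged over $q$ uncorrelated directions.

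**Proposition 6.1.** Let $\xi_1,\dots,\xi_{p+d}$ be an orthonormal basis of $\mathcal T$. Every value-regular estimator has mean efficiency at most
$$e(m)=\frac1q\sum_{l=1}^{p+d}\mathbb E\left[\frac{\mathbb E[\xi_l\delta\mid S]^2}{\mathbb E[\delta^2\mid S]}\right]. \tag{10}$$

*Proof.* We have $Q\xi_v=0$ exactly when $\dot V_v=0$. So $Q\mathcal T$ has dimension $q$, and there is $j_s\in Q\mathcal T$ with
$$\mathbb E[j_s(\xi_v+\nu_k)]=\dot V_v(s)\quad\text{for all }v,k.$$
The argument for (3) applies to any $b(S,S')+a(S)\eta$ in $L^2$ with $\mathbb E[b\mid S]=0$. Within that space, it shows that the $\nu_k$ are dense in the orthogonal complement of $\mathcal D$. Hence $j_s$ lies in the closure of the linear space $\{\xi_v+\nu_k\}$, and is the efficient influence function for the curves (2).

The convolution theorem (van der Vaart, 1998, Theorem 25.20) states that the covariance of a regular estimator dominates that of the efficient influence function. So $C$ dominates the Gram matrix of the $j_s$.

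At the chosen states, the $j_s$ form a basis of $Q\mathcal T$, and their projections onto $\mathcal T$ are the $i_s$. Writing $\Pi$ for orthogonal projection,
$$\operatorname{tr}(C^{-1}C_{\rm MB})\le\operatorname{tr}(\Pi_{Q\mathcal T}\Pi_{\mathcal T})=\sum_l\|Q\xi_l\|^2 .\qquad∎$$

### 6.2 Counting parameters

Let the rewards be linear, and fix $\alpha$. Put $\phi=(I-\gamma P)^{-1}\psi$ and $\Sigma(s)=\operatorname{Cov}(\phi(S')\mid s)$. The value class need not be linear, since $\phi$ may depend on $\alpha$.

**Theorem 6.2.** Suppose that at every state $\operatorname{tr}\Sigma(s)\ge\tau>0$ and $\operatorname{tr}\Sigma(s)\ge\rho\|\Sigma(s)\|_{\rm op}$, with $\rho\ge3$. Then, for $\theta\sim N(0,I_d)$,
$$\mathbb E_\theta\, e(\alpha,\theta)\le\frac{3\sigma^2}{\gamma^2\tau}+\frac{p}{\rho\,d}.$$

*Proof.* In (10), use a basis made of $d$ scores $f_l\eta/\sigma$ and $p$ scores $b_l\in\mathcal T_P$. This basis does not depend on $\theta$. The denominator is at least $\gamma^2\theta^\top\Sigma(S)\theta$.

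Each reward score contributes at most $\mathbb E[f_l^2\sigma^2/(\gamma^2\theta^\top\Sigma\theta)]$. By Lemma C.1, its average over $\theta$ is at most $3\sigma^2/(\gamma^2\tau)$.

For a transition score, Bessel's inequality gives $\operatorname{Cov}(b_l,\phi(S')\mid s)=\Sigma(s)^{1/2}y(s)$ with $|y(s)|^2\le\mathbb E[b_l^2\mid s]$. It contributes at most $\mathbb E[(\theta^\top\Sigma^{1/2}y)^2/\theta^\top\Sigma\theta]$. By Lemma C.1, its average is at most $1/\rho$.

Summing these terms and using $q\ge d$ completes the proof. ∎

The number $\rho$ counts the directions of the next state that matter for values. Recht (2019) suggested that value-based methods suffer because they reduce the next state to a scalar. Cheikhi and Russo (2024) observed that general linear systems contradict this.

Theorem 6.2 accounts for both observations. When transition noise dominates, constant efficiency requires $p\gtrsim\rho d$. General linear systems, with $p=d^2$, meet this requirement.

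### 6.3 Two applications

**Linear systems.** Let $X'=A_\alpha X+\zeta$ in $\mathbb R^d$, with rewards $\theta^\top x$, be a smooth class. Suppose the coordinates of $\zeta$ are i.i.d. with mean zero, variance one and Fisher information $J$ for location. Recall that $J\ge1$, with equality only for the Gaussian.

Write $V(x)=\beta^\top x$, and average over $\beta$ uniform on the sphere of radius $b$. Then
$$\mathbb E_\beta\, e=\frac{\sigma^2+\gamma^2b^2\cdot p/(Jd^2)}{\sigma^2+\gamma^2b^2}. \tag{11}$$

To see this, note that $q=d$ and $\mathbb E[\delta^2\mid X]=\sigma^2+\gamma^2b^2$. A unit score with matrix direction $\dot A$ satisfies $J\,\mathbb E|\dot AX|^2=1$. Its conditional covariance with $\delta$ is $\gamma\beta^\top\dot AX$, whose mean square averages to $\gamma^2b^2/(Jd)$. Each of the $d$ reward scores contributes $\sigma^2$ to the numerator of (10), and (11) follows.

LSTD attains this bound. Its influence function (9) lies in $Q\mathcal T$ and represents $\dot V_v(s)$, so it equals $j_s$.

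Formula (11) holds for every smooth constraint on $A$. It shows that the two ways of violating Theorem 4.6, structure ($p<d^2$) and non-Gaussian noise ($J>1$), multiply in the transition term. Taking $A=0$, $J=1$ and $\sigma\to0$ shows that the term $p/(\rho d)$ in Theorem 6.2 is sharp.

**Coupled components.** Let $\mathcal S=\{0,1\}^d$ with $d\ge24$ and rewards $\theta^\top s$. Given $s$, the next coordinates are independent Bernoulli variables with means $\pi_i(s)\in[1/4,3/4]$. Let $\Lambda_{ij}$ be the largest change in $\pi_i$ caused by flipping $s_j$, and suppose $\gamma\|\Lambda\|_{\rm op}\le1/4$. The value functions are in general not separable.

Let $\Delta_jf$ be the largest change in $f$ caused by flipping $s_j$. Coupling the coordinates gives $\Delta_j(Pf)\le\sum_i\Lambda_{ij}\Delta_if$. Summing over time, $|\Delta(V-r)|_2\le|\theta|/3$.

By the Efron–Stein inequality, $(V-r)(S')$ has conditional standard deviation at most $|\theta|/6$. That of $r(S')$ lies between $\sqrt3|\theta|/4$ and $|\theta|/2$. So the eigenvalues of $\Sigma(s)$ lie in $[1/16,4/9]$, and Theorem 6.2 gives
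$$\mathbb E_\theta\, e\le\frac{48\sigma^2}{\gamma^2d}+\frac{8p}{d^2}.$$
Efficiency thus tends to zero for every parameterization with $o(d^2)$ parameters.

## 7 Conclusion

The two favorable examples of Cheikhi and Russo (2024) are essentially the only ones. Once rewards and dynamics are specified separately, a sound estimator can be efficient only where rewards are tabulated or next values are Gaussian. Elsewhere, attaining the model-based variance requires trusting features of the model that the value function does not record.

Our results are asymptotic. They concern finite-dimensional classes, independent transitions from a fixed state distribution, and Gaussian or absent reward noise. The quantitative bounds of Section 6 also assume regularity. Extending the classification to single trajectories and to nonparametric classes remains open.

## References

- J. Boyan. Least-squares temporal difference learning. *ICML*, 1999.
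- S. Bradtke and A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.
- G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 1987.
- D. Cheikhi and D. Russo. On the limited representational power of value functions and its links to statistical (in)efficiency. arXiv:2403.07136, 2024.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*, 2022.
- Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. *COLT*, 2024.
- Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.
- N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*, 2020.
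- K. Khamaru, A. Pananjady, F. Ruan, M. Wainwright and M. Jordan. Is temporal difference learning optimal? An instance-dependent analysis. *SIAM Journal on Mathematics of Data Science*, 2021.
- W. Kruskal. When are Gauss–Markov and least squares estimators identical? *Annals of Mathematical Statistics*, 1968.
- C. Morris. Natural exponential families with quadratic variance functions. *Annals of Statistics*, 1982.
- *Optimal model-free sample complexity for time-homogeneous MDPs.* arXiv:2612.20059, 2026.
- R. Parr, L. Li, G. Taylor, C. Painter-Wakefield and M. Littman. An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. *ICML*, 2008.
- B. Recht. A tour of reinforcement learning: the view from continuous control. *Annual Review of Control, Robotics, and Autonomous Systems*, 2019.
- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford. Model-based RL in contextual decision processes. *COLT*, 2019.
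- H. Teicher. Maximum likelihood characterization of distributions. *Annals of Mathematical Statistics*, 1961.
- S. Tu and B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator. *COLT*, 2019.
- T. Ueno, S. Maeda, M. Kawanabe and S. Ishii. Generalized TD learning. *JMLR*, 2011.
- A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- M. Zurek and Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.

## A Proofs of Lemma 3.2 and Proposition 4.1

### A.1 Preliminaries

**Proof of Lemma 3.2(a).** Weak continuity and the moment bounds imply that $P_\alpha$ maps tame functions to tame functions. So does $G_\alpha=\sum_t\gamma^tP_\alpha^t$, which inverts $I-\gamma P_\alpha$ on functions bounded by a multiple of a power of $w$.

For such a function $f$, condition 2 of Definition 3.1 bounds $|(P_{\alpha'}-P_\alpha)f|$ by $|\alpha'-\alpha|$ times a tame function. By dominated convergence, $P_\alpha f$ has directional derivative $\mathbb E[u^\top h\,f(S')\mid\cdot\,]$. Taking $f=1$ shows that $\mathbb E[h\mid s]=0$.

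Now use the identity
$$V_{m'}-V_m=G_{\alpha'}\big[r_{\theta'}-r_\theta+\gamma(P_{\alpha'}-P_\alpha)V_m\big].$$
It gives continuity in $m$ and the bound on difference quotients. For $m'=m+tv$, the bracket divided by $t$ converges pointwise to $g_v$ under a tame bound. Since $G_{\alpha'}-G_\alpha=\gamma G_{\alpha'}(P_{\alpha'}-P_\alpha)G_\alpha$, replacing $G_{\alpha'}$ by $G_\alpha$ changes the quotient by $O(t)$ at each state. Dominated convergence gives $\dot V_v=G_\alpha g_v$.

**Proof of Lemma 3.2(b).** We have $P_t\le(1+2|t|\|k\|_\infty)P_{\alpha+tu}$. So for small $|t|$, the terms $\gamma^jP_t^jV_{m+tv}$ tend to zero geometrically. The series defining the value function then telescopes to $V_{m+tv}$.

The kernel has score $u^\top h+k$, and $\dot r=u'^\top\psi-\gamma\,\mathbb E[k\varepsilon\mid\cdot\,]$. This gives the stated pointwise score.

Given $S$, the squared $L^2$ distance between root densities is at most that of the kernels plus $(r_t-r)^2/(4\sigma^2)$. Average over $S$ and divide by $t^2$. By dominated convergence, this upper bound tends to $\|\xi_v+\nu_k\|^2/4$. So the difference quotients of the root density converge pointwise, and the limit superior of their norms is at most the norm of their limit. They therefore converge in $L^2$. ∎

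### A.2 Proof of Proposition 4.1

We use two results from van der Vaart (1998).

- *Lemma 8.10.* Suppose $\sqrt n(T_n-\chi(m))$ converges in law to $L_m$ under each $m$ in a measurable Euclidean family. Then along some subsequence, for almost every $(m,v)$, the variable $\sqrt n(T_n-\chi(m+v/\sqrt n))$ converges in law to $L_m$ under $m+v/\sqrt n$.
- *Theorems 7.2 and 6.6 (Le Cam's third lemma).* Let a curve be differentiable in quadratic mean with score $\xi$. Suppose $(Z_n,n^{-1/2}\sum_i\xi_i)$ converges in law to $(Z,Y)$ at $t=0$. Then, at $t=c/\sqrt n$, $Z_n$ converges to the law of $Z$ reweighted by $\exp(cY-c^2\|\xi\|^2/2)$.

Fix a state $s$ and apply the first result to $\hat V_n(s)$. Fix an $m$ for which its conclusion holds for almost every $v$, and fix $k$. Put $Z_n=\sqrt n(\hat V_n(s)-V_m(s))$.

By tightness, along a further subsequence, $Z_n$ converges jointly with the normalized sums of the scores $\xi_v$ and $\nu_k$. Call the limits $Z$, $Y_v$ and $N$. Here $Y_v$ is linear in $v$, the variables $Y_v$ and $N$ are jointly Gaussian, and $Z\sim N(0,\|i_s\|^2)$.

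For almost every $v$, the limit of $Z_n$ under $m+v/\sqrt n$ has mean $\dot V_v(s)$. The second result gives
$$\mathbb E\big[Z\exp(Y_v-\|\xi_v\|^2/2)\big]=\dot V_v(s).$$
Both sides are smooth in $v$, so the identity holds for all $v$. Differentiating at zero gives $\mathbb E[ZY_v]=\dot V_v(s)$.

Choose $v$ with $\xi_v=i_s$. Then $\mathbb E[ZY_v]=\mathbb E[Z^2]=\mathbb E[Y_v^2]$, so $Z=Y_v$ almost surely. Applying the second result to the curve (1), at $t=c/\sqrt n$,
$$Z_n\ \Rightarrow\ N\big(c\,\mathbb E[i_s\nu_k],\ \|i_s\|^2\big).$$
Since $c$ is arbitrary, soundness forces $\mathbb E[i_s\nu_k]=0$. This holds for every $k$, so $i_s\in\mathcal D$ by (3).

Discard the exceptional parameters for a countable dense set of states. Continuity of $s\mapsto i_s$ extends the conclusion to all states. ∎

## B Proof of Theorem 5.1

Here $\delta=\gamma\varepsilon$ and $\mathcal T=\mathcal T_P$. Write $Q_V$ for the projection onto $\mathcal D$, taken to be zero at states where $\varepsilon$ vanishes.

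The admissible curves (1) have scores $k$ with $\mathbb E[k\mid s]=\mathbb E[k\varepsilon\mid s]=0$. These form the orthogonal complement of $\mathcal D$ among conditionally centered functions. So the proof of Proposition 4.1 applies unchanged. If the class with reward $r$ is value-efficient, then for almost every $\alpha$, $Q_V$ fixes $\operatorname{span}\{i_s\}$. It also annihilates the orthogonal complement of this span in $\mathcal T$, where $g_v=0$. Hence
$$Q_V\mathcal T\subseteq\mathcal T. \tag{12}$$

Suppose alternative 1 fails. Condition (12) is Borel in $(\alpha,r)$, and $r\mapsto V$ is linear and invertible. By Fubini's theorem, for almost every $\alpha$, (12) holds for a set of $V$ of positive measure. Outside a null set, $Q_V$ is rational in $V$. So (12) holds for almost every $V$.

Also, a $C^1$ function has zero gradient almost everywhere on its zero set. So for almost every $\alpha$, identical rows have identical scores. Fix an $\alpha$ with both properties, and a group $G$.

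**Correlations identify the group.** For $U,V\in\mathbb R^{\mathcal S}$, let $c(s)$ be the squared correlation of $U(S')$ and $V(S')$ given $s$. Take $s\in G$ and a state $\tilde s\notin G$ with at least two successors. We claim that $c(s)\ne c(\tilde s)$ for almost every $(U,V)$.

Let $\pi,\tilde\pi$ be the two rows, and $C,\tilde C$ their covariance forms. If the claim fails, we have the polynomial identity
$$C(U,V)^2\,\tilde C(U,U)\,\tilde C(V,V)=\tilde C(U,V)^2\,C(U,U)\,C(V,V).$$
Fix $V$ with both variances positive. The form $C(U,U)$ is positive semidefinite of rank at least two, so it is irreducible over $\mathbb R$. It must therefore divide $\tilde C(U,U)$, which gives $\tilde C=aC$ with $a>0$.

The off-diagonal entries now give $\tilde\pi_i\tilde\pi_j=a\pi_i\pi_j$ for all $i\ne j$. The two supports therefore agree. As they contain at least three points, all the ratios $\tilde\pi_i/\pi_i$ are equal. Thus $\tilde\pi=\pi$, contradicting $\tilde s\notin G$.

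**Isolating the group.** Direct computation gives $Q_VQ_UQ_V=c\,Q_V$. By (12), for almost every $(U,V)$, the operator $c^jQ_V$ preserves $\mathcal T$ for every $j\ge0$. By the claim, $\mathbf 1_G$ agrees with a polynomial in $c$ on all states with at least two successors. Scores vanish at the other states. So $\mathbf 1_GQ_V$ preserves $\mathcal T$ for almost every $V$.

If $G$ is not frozen, take a score $b$ that is nonzero on $G$. It is the same function of $s'$ at every state of $G$. For almost every $V$, the element $\mathbf 1_GQ_Vb$ of $\mathcal T$ is then a nonzero constant times $\mathbf 1_G(s)(V(s')-PV(s))$. These $V$ span $\mathbb R^{\mathcal S}$, so $G$ is free. ∎

## C A technical lemma on Gaussian quadratic forms

**Lemma C.1.** Let $\theta\sim N(0,I)$ and let $\Sigma\succeq0$ satisfy $\rho_0:=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}\ge3$. For every vector $y$,
$$\mathbb E\frac1{\theta^\top\Sigma\theta}\le\frac3{\operatorname{tr}\Sigma},\qquad \mathbb E\frac{(\theta^\top\Sigma^{1/2}y)^2}{\theta^\top\Sigma\theta}\le\frac{|y|^2}{\rho_0}.$$

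*Proof.* Rotate and rescale so that $\Sigma$ is diagonal, with entries $\lambda_j\in[0,1]$ summing to $\rho_0$. Since $1+2\lambda_jt\ge(1+2t)^{\lambda_j}$,
$$\mathbb E\,e^{-t\theta^\top\Sigma\theta}=\prod_j(1+2\lambda_jt)^{-1/2}\le(1+2t)^{-\rho_0/2}.$$
Integrating over $t>0$ bounds the first expectation by $1/(\rho_0-2)\le3/\rho_0$.

In the second expectation, the cross terms vanish by symmetry. The coefficient of $y_i^2$ is
$$\mathbb E\frac{\lambda_i\theta_i^2}{\theta^\top\Sigma\theta}=\int_0^\infty\frac{\lambda_i}{1+2\lambda_it}\prod_j(1+2\lambda_jt)^{-1/2}\,dt\le\int_0^\infty(1+2t)^{-1-\rho_0/2}\,dt=\frac1{\rho_0}.\qquad∎$$
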